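\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\supCRO}{\mathrm{supCRO}}
\newcommand{\supcCSRO}{\mathrm{supcCSRO}}

\title{A Short Proof of a Theorem on Relative Observability\\ in Coordination Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komenda, Masopust, and van Schuppen gave a distributed procedure, based on relative observability, for the coordination control of partially observed discrete-event systems with a conditionally decomposable specification. Their theorem assumes that the two locally computed languages are nonconflicting and that the coordinator part of their product is controllable and relatively observable. It concludes that the product is conditionally controllable and conditionally observable, and that it contains the supremal conditionally controllable and conditionally strong relatively observable sublanguage. We prove this theorem directly from the definitions. Up to prefix closure, each local part of the product is the locally computed language restricted to a smaller plant, so it inherits controllability and observability in a single step. The only auxiliary fact is that two words that agree on their shared events can be interleaved.
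\end{abstract}

\section{Introduction}
In the supervisory control theory of Ramadge and Wonham~\cite{RW89}, a supervisor disables events of a plant in order to keep its behavior within a specification. For a plant built from several components, Komenda and van Schuppen~\cite{KvS08} proposed to divide this task among local supervisors that communicate through a coordinator. This approach, called coordination control, was developed for complete observations in~\cite{automatica,revisited} and for partial observations in~\cite{maxperm}.

Under partial observations a specification need not have a largest observable sublanguage, and synthesis relies on a stronger property such as normality or the relative observability of Cai, Zhang, and Wonham~\cite{CZW}. Komenda, Masopust, and van Schuppen~\cite{note} brought relative observability into coordination control. Their main result, Theorem~10 of~\cite{note}, concerns the product $M$ of two locally computed supremal languages. If these are nonconflicting and the coordinator part of $M$ is controllable and relatively observable, then $M$ is conditionally controllable and conditionally observable. Moreover, $M$ contains every conditionally controllable and conditionally strong relatively observable sublanguage of the specification.

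The proof in~\cite{note} treats the two properties by different methods. For controllability it uses Feng's result on products of nonconflicting controllable languages~\cite[Proposition~4.6]{Feng}, the nonconflictingness of a second pair of languages, and a lemma on projections of the supremal languages that needs its own supremality argument. For observability it distinguishes local events from coordinator events and appeals to the hypothesis on the coordinator. For the containment it uses Feng's result again, together with transitivity of controllability. The later simplifications in~\cite{relaxed,distributed} change the definitions of the framework and concern normality or complete observations. The analogous result there, \cite[Theorem~13]{relaxed}, also rests on the result on products. There is a conference version~\cite{case} of the note, whose proofs we have not been able to consult; our comparisons and numbering refer to~\cite{note}.

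In this paper, we prove the full theorem without any of these tools. We show that, up to prefix closure, each local part of $M$ is the intersection of the locally computed language with the very plant against which it has to be tested. One argument then gives both local properties, and it does not use the hypothesis on the coordinator. The closest earlier argument is the normality part of the proof of~\cite[Theorem~18]{maxperm}, which already reads the coordinator constraint off the plant, but leaves controllability to the result on products. A variant of our identity~\eqref{eq:restrict} occurs both there and in~\cite{note}. Our contribution is to observe that this identity suffices for both local properties. For the containment we keep the plan of~\cite{note} and replace its two controllability lemmas by a check on one event.

\section{Preliminaries}
We use the standard notation of~\cite{CL08}. The prefix closure of a language $X$ is $\overline{X}$. A generator $G$ has a prefix-closed generated language $L(G)$ and a marked language $L_m(G)\subseteq L(G)$. The \emph{projection} $P$ onto an event set erases all other events from a word; it satisfies $P(\overline{X})=\overline{P(X)}$. For languages $X$ and $Y$ over event sets $A$ and $B$, the \emph{synchronous product} $X\parallel Y$ consists of the words over $A\cup B$ whose projections onto $A$ and $B$ lie in $X$ and $Y$, respectively. The generated and marked languages of a product of generators are the products of the corresponding languages. We call $X$ and $Y$ \emph{nonconflicting} if $\overline{X\parallel Y}=\overline{X}\parallel\overline{Y}$.

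Fix an event set $A$, a set $A_u\subseteq A$ of uncontrollable events, and the projection $Q$ onto a set of observable events. Let $X\subseteq C\subseteq L\subseteq A^*$, where the plant $L$ is prefix-closed. With respect to $L$, the language $X$ is
\begin{itemize}
\item \emph{controllable} if $t\in\overline{X}$, $a\in A_u$, and $ta\in L$ imply $ta\in\overline{X}$;
\item \emph{$C$-observable} if $t\in\overline{C}$, $a\in A$, $sa\in\overline{X}$, $Q(s)=Q(t)$, and $ta\in L$ imply $ta\in\overline{X}$;
\item \emph{observable} if it is $X$-observable.
\end{itemize}
The second notion is relative observability in the form used in~\cite{note}. Since $C$ and $L$ occur only in the premises, these properties persist when $C$ or $L$ is made smaller. In particular, a $C$-observable language is observable.

For $Y\subseteq A^*$, let $\supCRO(Y,L)$ be the union of all sublanguages of $Y\cap L$ that are controllable and $(Y\cap L)$-observable with respect to $L$. This union has both properties itself, because prefix closure commutes with unions and each of the two implications has only one premise involving $X$.

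\section{Coordination Control Framework}\label{sec:setting}
The following setting is fixed throughout. The generators $G_1$, $G_2$ and the \emph{coordinator} $G_k$ have event sets $\Sigma_1$, $\Sigma_2$, and $\Sigma_k$, where
\[
  \Sigma_1\cap\Sigma_2\subseteq\Sigma_k\subseteq\Sigma=\Sigma_1\cup\Sigma_2 .
\]
Put $\Sigma_{i+k}=\Sigma_i\cup\Sigma_k$ for $i=1,2$. For each index $j$, let $P_j$ be the projection onto $\Sigma_j$, whatever its domain. Thus $P_kP_{i+k}=P_k$ and $P_iP_{i+k}=P_i$. Let $\Sigma_u\subseteq\Sigma$ be the set of uncontrollable events. For a language over $\Sigma_j$, where $j\in\{k,1+k,2+k\}$, controllability always refers to $\Sigma_j\cap\Sigma_u$, and observability to a given projection $Q_j$ onto the observable events of $\Sigma_j$.

The \emph{specification} is a language $K\subseteq L_m(G_1\parallel G_2\parallel G_k)$ that is \emph{conditionally decomposable}, meaning that $K=P_{1+k}(K)\parallel P_{2+k}(K)$. In~\cite{note} the same is required of $\overline{K}$, but we do not need this.

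\begin{defn}\label{def:cond}
A language $N\subseteq K$ is \emph{conditionally controllable} if
\begin{enumerate}
\item[(i)] $P_k(N)$ is controllable with respect to $L(G_k)$, and
\item[(ii)] $P_{i+k}(N)$ is controllable with respect to $L(G_i)\parallel\overline{P_k(N)}$, for $i=1,2$.
\end{enumerate}
It is \emph{conditionally observable} if (i) and (ii) hold with ``observable'' in place of ``controllable''.
\end{defn}

\section{Conditional Relative Observability}
The result of the distributed computation is compared with the following class of languages, introduced in~\cite{note}.

\begin{defn}\label{def:strong}
A language $N\subseteq K$ is \emph{conditionally strong $K$-observable} if
\begin{enumerate}
\item[(i)] $P_k(N)$ is $P_k(K)$-observable with respect to $L(G_k)$, and
\item[(ii)] $P_{i+k}(N)$ is $P_{i+k}(K)$-observable with respect to $L(G_i)\parallel L(G_k)$, for $i=1,2$.
\end{enumerate}
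\end{defn}

The supremal language $\supcCSRO$ is the union of all $N\subseteq K$ that are conditionally controllable and conditionally strong $K$-observable. The procedure of~\cite{note} computes, for $i=1,2$,
\begin{equation}\label{eq:def}
\begin{aligned}
  R_k&=\supCRO(P_k(K),L(G_k)), &\qquad H_i&=L(G_i)\parallel\overline{R_k},\\
  R_{i+k}&=\supCRO(P_{i+k}(K),H_i), & M&=R_{1+k}\parallel R_{2+k}.
\end{aligned}
\end{equation}
The languages $R_k$ and $R_{i+k}$ are written $\supCRO_k$ and $\supCRO_{i+k}$ there. We begin with the inclusions, which need no further assumption.

\begin{prop}\label{prop:incl}
In the setting of Section~\ref{sec:setting}, $\supcCSRO\subseteq M\subseteq K$.
\end{prop}
\begin{proof}
We have $M\subseteq P_{1+k}(K)\parallel P_{2+k}(K)=K$. Let $N\subseteq K$ be conditionally controllable and conditionally strong $K$-observable, and let $Y=P_{i+k}(N)$ with $i\in\{1,2\}$. To obtain $N\subseteq M$, it suffices to show that $Y\subseteq R_{i+k}$.

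Conditions (i) of Definitions~\ref{def:cond} and~\ref{def:strong} give $P_k(N)\subseteq R_k$. As $P_i(N)\subseteq L(G_i)$, it follows that $Y\subseteq P_{i+k}(K)\cap H_i$. Since $H_i\subseteq L(G_i)\parallel L(G_k)$, Definition~\ref{def:strong}(ii) shows that $Y$ is $(P_{i+k}(K)\cap H_i)$-observable with respect to $H_i$.

Now let $t\in\overline{Y}$, $a\in\Sigma_u$, and $ta\in H_i$. The word $P_k(ta)\in L(G_k)$ extends $P_k(t)\in\overline{P_k(N)}$ by at most the uncontrollable event $a$, so it lies in $\overline{P_k(N)}$ by Definition~\ref{def:cond}(i). Hence $ta\in L(G_i)\parallel\overline{P_k(N)}$, and $ta\in\overline{Y}$ by Definition~\ref{def:cond}(ii). Thus $Y$ is also controllable with respect to $H_i$, and $Y\subseteq R_{i+k}$.
\end{proof}

We come to the main result. Part (b) is Theorem~10 of~\cite{note}. Part (a) records that its local conclusions hold without any hypothesis on $P_k(M)$.

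\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that the languages $R_{1+k}$ and $R_{2+k}$ of~\eqref{eq:def} are nonconflicting.
\begin{enumerate}
\item[(a)] For $i=1,2$, the language $P_{i+k}(M)$ is controllable and observable with respect to $L(G_i)\parallel\overline{P_k(M)}$.
\item[(b)] Suppose also that, with respect to $L(G_k)$, the language $P_k(M)$ is controllable and $P_k(C)$-observable for some $C$ with $M\subseteq C\subseteq L(G_1\parallel G_2\parallel G_k)$. Then $M$ is conditionally controllable and conditionally observable, and $\supcCSRO\subseteq M\subseteq K$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) By symmetry, let $i=1$. Put $X=P_{1+k}(M)$ and $H=L(G_1)\parallel\overline{P_k(M)}$. From $X\subseteq R_{1+k}\subseteq H_1$ we get $P_1(X)\subseteq L(G_1)$ and $P_k(M)=P_k(X)\subseteq\overline{R_k}$, so $X\subseteq H\subseteq H_1$. We claim that
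\begin{equation}\label{eq:restrict}
  \overline{X}=\overline{R_{1+k}}\cap H .
\end{equation}
The right-hand side is prefix-closed and contains $X$, hence $\overline{X}$. Conversely, let $x\in\overline{R_{1+k}}\cap H$. Then $P_k(x)\in\overline{P_k(M)}\subseteq P_k(\overline{R_{2+k}})$, so $P_k(x)=P_k(y)$ for some $y\in\overline{R_{2+k}}$. Interleaving $x$ and $y$ (Lemma~\ref{lem:merge}) gives a word $w\in\overline{R_{1+k}}\parallel\overline{R_{2+k}}$ with $P_{1+k}(w)=x$. By nonconflictingness $w\in\overline{M}$, so $x\in\overline{X}$, as claimed.

Let $t\in\overline{X}$, and let $a$ be an event with $ta\in H$. Suppose that $a$ is uncontrollable, or that $sa\in\overline{X}$ for some $s$ with $Q_{1+k}(s)=Q_{1+k}(t)$. The language $R_{1+k}$ is controllable and observable with respect to $H_1$, and we have $\overline{X}\subseteq\overline{R_{1+k}}$ and $H\subseteq H_1$. Therefore $ta\in\overline{R_{1+k}}$, and $ta\in\overline{X}$ by~\eqref{eq:restrict}. This proves both properties.

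(b) The inclusions are Proposition~\ref{prop:incl}. For both controllability and observability, condition (i) of Definition~\ref{def:cond} holds by hypothesis, since $P_k(C)$-observability implies observability, and condition (ii) is part (a).
\end{proof}

The next example shows that observability of $P_k(M)$ is not automatic. Hence part (a) covers cases that part (b) does not.

\begin{exmp}
Let $\Sigma_1=\{a,b,\tau,u\}$ and $\Sigma_2=\Sigma_k=\{a,\tau\}$, where only $u$ is uncontrollable and only $\tau$ is unobservable. Let all states be marked, and take
\[
  L(G_1)=\overline{\{a,\tau bau\}},\qquad L(G_2)=L(G_k)=\overline{\{a,\tau a\}},\qquad K=\overline{\{a,\tau ba\}}.
\]
The language $K$ is conditionally decomposable because $\Sigma_{1+k}=\Sigma$. We find $R_k=R_{2+k}=L(G_k)$ and $M=R_{1+k}=\overline{\{a,\tau b\}}$, the word $\tau ba$ being removed because $u$ can follow it. These languages are prefix-closed, hence nonconflicting, and part (a) applies. However, $P_k(M)=\{\varepsilon,a,\tau\}$ is not observable with respect to $L(G_k)$, since it allows $a$ after the empty word $\varepsilon$ but not after $\tau$.
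\end{exmp}

\section{An Auxiliary Result}
The proof above used one standard fact about words, which we verify for completeness.

\begin{lem}\label{lem:merge}
If $x\in\Sigma_{1+k}^*$ and $y\in\Sigma_{2+k}^*$ satisfy $P_k(x)=P_k(y)$, then there is a word $w\in\Sigma^*$ with $P_{1+k}(w)=x$ and $P_{2+k}(w)=y$.
\end{lem}
\begin{proof}
Write $x=x_0c_1x_1\cdots c_nx_n$ and $y=y_0c_1y_1\cdots c_ny_n$, where $c_j\in\Sigma_k$, $x_j\in(\Sigma_1\setminus\Sigma_k)^*$, and $y_j\in(\Sigma_2\setminus\Sigma_k)^*$. Since $\Sigma_1\cap\Sigma_2\subseteq\Sigma_k$, the projection $P_{1+k}$ erases every $y_j$, and $P_{2+k}$ erases every $x_j$. Take $w=x_0y_0\,c_1\,x_1y_1\cdots c_n\,x_ny_n$.
\end{proof}

\section{Conclusion}
We have derived the main theorem of~\cite{note} from the definitions and the interleaving of two words. In control terms, identity~\eqref{eq:restrict} says that, in the nonconflicting case, a local supervisor need not be changed when the behavior of the coordinator shrinks from $\overline{R_k}$ to $\overline{P_k(M)}$: on the smaller plant it generates exactly the local part of $\overline{M}$. The hypothesis on $P_k(M)$ serves only to supply condition (i) of Definition~\ref{def:cond}. The question raised in~\cite{note}, whether its observability part can be enforced by a simple change of the coordinator event set, is not addressed here.

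\end{document}
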